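# Sharp Gaussian approximation of the Wasserstein change point statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the sliding-window statistic $\sqrt h\,W_p^p$ is approximated by the maximum of a Gaussian process when the observations are only known to be independent and bounded. Put $\bar p=\min(p,2)$. In dimension $d<2\bar p$ the error is $h^{-\beta}$ up to logarithms, where $\beta=\min(\frac12,\frac{\bar p}{d}-\frac12)$. The bound holds for all window positions at once, with or without a change point, and its constant does not depend on the laws. Neither the exponent nor the range of dimensions can be improved. For the quadratic cost the exponent is $1/2$ in the plane and $1/6$ in space, against $1/13$ and $2/33$ stated by Shvetsov, Buzun and Dylov. Under the null hypothesis we also obtain a polynomial rate in every dimension $d<2p$.

## 1 Introduction

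A change in a data stream can be detected by sliding a window along it and measuring the transport cost between the two halves. Shvetsov, Buzun and Dylov [1] apply this to point clouds built from electrocardiograms. Choosing a threshold requires an approximation of the law of the statistic. Such clouds need not have a density, so the approximation should hold for arbitrary laws.

Formally, let $X_1,\dots,X_n$ be independent, with laws $P_1,\dots,P_n$ on a compact set $\Omega\subset[0,1]^d$. We test
$$\mathcal H_0:\ P_1=\dots=P_n=\mu\qquad\text{against}\qquad \mathcal H_1:\ \text{the laws are not all equal}.$$
The main theorem of [1] concerns two samples of size $h$ under $\mathcal H_0$. It bounds the Kolmogorov distance between $\sqrt h\,W_p^p$ and a centered Gaussian maximum by
$$C_A\,O\big((\log h)/h\big)^{1/(6+7d/p)},\tag{1}$$
where $C_A$ is an anti-concentration constant. For $p>1$ this statement needs a correction: the Gaussian process must keep a drift (Section 3.1). We make this correction and find the optimal exponent.

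Limit laws without rates are known on finite spaces [2] and for Donsker classes of potentials [3]; see the survey [4]. Feng and Mordant [5] describe the finer fluctuations for the uniform law on the torus. Imaizumi et al. [6] approximate $W_1$ under a normalization smaller than $\sqrt h$. On the line, the Hungarian construction [7] already gives the exponent $1/2$ for one pair of i.i.d. samples. Its multivariate version in [8] requires a regular density. Other couplings are studied in [9], and obstructions to them in [10, 11]. Non-centered Gaussian suprema are used as approximations in [12], and sharp bounds for finite maxima appear in [13, 14].

In dimensions two and three, the difficulty is that the potentials form a large class of non-smooth functions. Passing to a single net, as in [1], loses a power of $h$. We instead decompose each potential into bumps on ellipsoids adapted to its own Hessian. The total price of the bumps is bounded by a Monge–Ampère integral when $d\le3$. This decomposition, the resulting Theorem 2 and the matching lower bounds are our main contributions.

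## 2 Methodology

Constants $C,c>0$ depend only on $d$ and $p\ge1$ unless stated otherwise. Put $L=2+\log n$ and $\|\xi\|_q=(E|\xi|^q)^{1/q}$. Taking a maximum of $n^C$ random variables increases a common bound on $\|\cdot\|_L$ only by the factor $e^C$.

### 2.1 The sliding window: Wasserstein distances

Let $2h\le n$. The halves of the window at $\tau$ are $I^-=\{\tau-h,\dots,\tau-1\}$ and $I^+=\{\tau,\dots,\tau+h-1\}$. With $\mu_I=h^{-1}\sum_{i\in I}\delta_{X_i}$, define
$$T_\tau=\sqrt h\,W_p^p(\mu_{I^-},\mu_{I^+}),\qquad T=\max_\tau T_\tau .$$

Write $c(x,y)=|x-y|^p$ and $v^c(x)=\min_{y\in\Omega}(c(x,y)-v(y))$. Let $\Phi$ be the set of pairs with $u=v^c$, $v=u^c$ and $\max u=0$. Let $\mathcal F$ be the set of their components. These functions are uniformly bounded and Lipschitz, and $\Phi$ is compact. Kantorovich duality reads
$$T_\tau=h^{-1/2}\max_{(u,v)\in\Phi}\Big[\sum_{i\in I^-}u(X_i)+\sum_{i\in I^+}v(X_i)\Big].$$

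Let $\mathcal K$ be the class of convex 1-Lipschitz functions on $\mathbb R^d$ that vanish at $0$. Fix $0<\rho\le1$. If $p<2$, replace $c$ by $(|x-y|^2+\rho^2)^{p/2}$ in the formula $u=v^c$; smoothing of the cost is also used in [15]. If $p\ge2$, keep $c$. On the cube the resulting cost has bounded gradient and Hessian at most $C\rho^{\bar p-2}\,\mathrm{Id}$. Hence every $u\in\mathcal F$ has an approximation $u_\rho$ with
$$\|u-u_\rho\|_\infty\le\rho^{\bar p},\qquad u_\rho=u_\rho(0)+C\rho^{\bar p-2}(f-f'),\quad f,f'\in\mathcal K.\tag{2}$$
By Bronshtein's theorem [16], the sup-norm entropy of $\mathcal K$ on the cube at radius $\eta$ is at most $C\eta^{-d/2}$. Taking $\rho^{\bar p}=\eta/2$ in (2) gives
$$\log N(\mathcal F,\|\cdot\|_\infty,\eta)\le C\eta^{-d/\bar p}.\tag{3}$$

### 2.2 The Gaussian counterpart: keep the drift

Let $G_i$ be independent centered Gaussian processes with $E[G_if\,G_ig]=\operatorname{Cov}_{P_i}(f,g)$. For $d<2\bar p$ they have continuous versions on $\mathcal F$, by (3). Put $P_I=\sum_{i\in I}P_i$ and $G_I=\sum_{i\in I}G_i$, and define
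$$M_\tau=h^{-1/2}\max_{(u,v)\in\Phi}\big[P_{I^-}u+P_{I^+}v+G_{I^-}u+G_{I^+}v\big],\qquad M=\max_\tau M_\tau.\tag{4}$$
The bracket is invariant under $(u,v)\mapsto(u+t,v-t)$, so the normalization $\max u=0$ may be ignored. For $p=1$ we have $v=-u$, and the drift vanishes under $\mathcal H_0$.

With $Z_If=\sum_{i\in I}f(X_i)-P_If-G_If$, we have
$$\max_\tau|T_\tau-M_\tau|\le2h^{-1/2}\max_I\sup_{u\in\mathcal F}|Z_Iu|,\tag{5}$$
where $I$ runs over the intervals of length $h$.

### 2.3 Gaussian approximation

The known qualitative result is the following.

**Theorem 1** ([3, Theorem 2.2], combined with (3)). *Let $d<2\bar p$ and $n=2h$. Let the two halves be i.i.d. samples from fixed laws $\mu$ and $\nu$. Then $T-\sqrt h\,W_p^p(\mu,\nu)$ converges in law to $\max(G_\mu u+G_\nu v)$. Here $G_\mu,G_\nu$ are independent Brownian bridges, and the maximum is over the pairs optimal for $(\mu,\nu)$.*

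Under $\mathcal H_0$ the optimal pairs are those with $v=-u$ and $|u(x)-u(y)|\le|x-y|^p$ on the support. Call this limit $M_\infty$. It is the maximum used in [1], if the constraint there is read on the support and the process is a bridge.

Our quantitative version needs four lemmas. The first is an auxiliary coupling, which we do not claim as a contribution. Its proof follows the interpolation and Hermite expansion method of Bonis [17]. Related bounds for bounded vectors and in Hilbert space are in [18, 19, 20].

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in a separable Hilbert space with $|\xi_i|\le1$, and let $q\ge2$. Their sum $S$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that, for every vector $a$,*
$$\|\langle a,S-G\rangle\|_q\le Cq(q+\log n)\sqrt{\log 2n}\;|a|.$$
*The constant $C$ is absolute.*

*Proof.* It suffices to work in finite dimension. Couplings of finite-dimensional projections extend to couplings of $S$ and $G$. These form a tight family, and the bound passes to a weak limit by Fatou's lemma.

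*Step 1: a divergence identity.* Let $\Sigma_i=\operatorname{Cov}\xi_i$. Take independent $g_i\sim N(0,\Sigma_i)$ and put $\zeta_i=\xi_i+\mathrm i g_i$. Then
$$E\zeta_i=0,\qquad E\zeta_i\zeta_i^{\top}=0,\qquad E\zeta_i\bar\zeta_i^{\top}=2\Sigma_i.\tag{6}$$
Let $\sigma^2=C_0q$ with $C_0$ large. For $J\subset\{1,\dots,n\}$ let $\gamma_J$ be the centered Gaussian density with covariance $B^{-1}=\sigma^2\mathrm{Id}+\sum_{i\in J}\Sigma_i$. Fourier transformation gives $\gamma_{J\setminus i}=E\gamma_J(\cdot-\mathrm i g_i)$ for $i\in J$.

Put $\zeta_i(s)=e^{-sB}\zeta_i$. Integrating the $s$-derivative of $\gamma_J(z-\zeta_i(s))$ yields
$$\sum_{i\in J}\big[\gamma_J-E\gamma_J(\cdot-\zeta_i)\big]=\operatorname{div}(\gamma_JF_J),\qquad F_J(z)=\int_0^\infty\sum_{i\in J}E\Big[B\zeta_i(s)\frac{\gamma_J(z-\zeta_i(s))}{\gamma_J(z)}\Big]ds.\tag{7}$$
The interchanges are justified by the exponential decay of $\zeta_i(s)$ and by $Ee^{|g_i|^2/4}\le\sqrt2$. The symmetry $g_i\mapsto-g_i$ shows that $F_J$ and the tensors below are real.

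*Step 2: the size of $F_J$.* Fix $s$ and put
$$y_i=B^{1/2}\zeta_i(s),\quad b=Be^{-sB}a,\quad\kappa(s)=\|Be^{-2sB}\|,\quad\alpha(s)=a^\top Be^{-2sB}a.$$
The integrand of $a\cdot F_J$ has the Hermite expansion
$$\sum_{r\ge0}\frac1{r!}\big\langle\Psi_r,H_r(B^{1/2}z)\big\rangle,\qquad\Psi_r=\sum_{i\in J}E\big[(b\cdot\zeta_i)\,y_i^{\otimes r}\big].$$
By (6), $\Psi_0=\Psi_1=0$ and $\sum_{i\in J}Ey_i\bar y_i^\top\preceq2\,\mathrm{Id}$. Bessel's inequality in the last tensor factor gives
$$|\Psi_r|^2\le2\sum_{i\in J}E|b\cdot\zeta_i|^2|y_i|^{2r-2}\le C^rr!\,\kappa^{r-1}\sum_{i\in J}b^\top\Sigma_ib\le C^rr!\,\kappa^{r-1}\alpha .$$
The middle step uses $|y_i|^2\le\kappa(1+|g_i|^2)$ and $E(1+|g_i|^2)^j\le C^jj!$. The term $(b\cdot\xi_i)^2$ is handled by independence, and $(b\cdot g_i)^2$ by Cauchy–Schwarz.

By hypercontractivity, the $L^q(\gamma_J)$ norm of the integrand is at most $\sum_{r\ge2}q^{r/2}|\Psi_r|/\sqrt{r!}$. Since $q\kappa\le1/C_0$, this is at most $Cq\sqrt{\kappa\alpha}$.

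We have $\int_0^\infty\alpha=|a|^2/2$. The spectrum of $B$ lies in $[(\sigma^2+n)^{-1},\sigma^{-2}]$, which is covered by $C\log2n$ intervals $[\lambda,2\lambda]$. Each contributes at most $2\lambda e^{-2s\lambda}$ to $\kappa(s)$, so $\int_0^\infty\kappa\le C\log 2n$. By Cauchy–Schwarz,
$$\|a\cdot F_J\|_{L^q(\gamma_J)}\le Cq\sqrt{\log2n}\,|a|,\qquad F_\emptyset=0.\tag{8}$$

*Step 3: interpolation.* Let $J_t$ contain each index independently with probability $t$. Given $J_t$, draw $N_t\sim\gamma_{J_t}$ independently of the $\xi_i$. Put $S_t=N_t+\sum_{i\notin J_t}\xi_i$. For any set function $\varphi$,
$$\tfrac d{dt}E\varphi(J_t)=t^{-1}E\sum_{i\in J_t}[\varphi(J_t)-\varphi(J_t\setminus i)].$$
By (7), the density of $S_t$ therefore solves the continuity equation with velocity $v_t(z)=-t^{-1}E[F_{J_t}(N_t)\mid S_t=z]$. Jensen's inequality and (8) give
$$\|a\cdot v_t(S_t)\|_q\le t^{-1}\min(1,nt)^{1/q}\,Cq\sqrt{\log2n}\,|a|.$$
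In the same way $\int_0^1E|v_t(S_t)|^{3/2}dt<\infty$. The superposition principle [21, Theorem 8.2.1] then provides a process $U_t$ with the law of $S_t$ and $\dot U_t=v_t(U_t)$.

Since $\int_0^1t^{-1}\min(1,nt)^{1/q}dt=q+\log n$, the required bound holds for $U_0-U_1$. The laws of $U_0$ and $U_1$ are those of $S$ and $G$ plus independent $N(0,\sigma^2\mathrm{Id})$ noise. Removing the noise by gluing costs at most $C\sigma\sqrt q\,|a|\le Cq|a|$. ∎

A *bump* is a function $\psi(A(x-x_0))$, where $x_0\in[0,1]^d$, the matrix $A$ is symmetric with $\mathrm{Id}\preceq A\preceq C_1n\,\mathrm{Id}$, and $\psi$ is supported in the unit ball with $\|\psi\|_{C^7}\le1$. Here $C_1$ is a large constant. The *weight* of the bump is
$$w(A)=\|A\|^{d/2}(\det A)^{-1/2}.$$
Let $[f]$ be the infimum of $\sum_j|c_j|w(A_j)$ over all representations of $f$ on the cube as a finite combination of bumps with coefficients $c_j$.

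**Lemma 2.** *For $d\le3$ there is a coupling of $(X_i)$ and $(G_i)$ such that $|Z_If|\le\Theta\,[f]$ for all $I$ and $f$, where $\|\Theta\|_L\le CL^4$.*

*Proof.* We use a factorization of the kind familiar from discrepancy theory [22]. Let $s=d/2+1/L\le2$. Evaluation at $x$ in the Sobolev space $H^s(\mathbb R^d)$ is represented by a vector $k_x$ with
$$|k_x|^2=C\int(1+|\omega|^2)^{-s}d\omega\le CL.$$
Let $e_i$ be the indicator vector of the dyadic subintervals of $\{1,\dots,n\}$ that contain $i$.

Apply Lemma 1 with $q=L$ to the vectors $e_i\otimes(k_{X_i}-Ek_{X_i})$, whose norms are at most $CL$. Extend the coupling to $(X_i)$ and $(G_i)$ by gluing. Then $Z_I$ is a continuous linear functional on $H^s$ that depends only on values on $\Omega$. Each $I$ is a disjoint union of at most $CL$ dyadic intervals, so
$$\|Z_If\|_L\le CL^{5/2}\cdot L\cdot L^{1/2}\|f\|_{H^s}=CL^4\|f\|_{H^s}.\tag{9}$$

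A change of variables gives
$$\|\phi(A(\cdot-x_0))\|_{H^s}\le\|A\|^s(\det A)^{-1/2}\|\phi\|_{H^s}\le Cw(A)\|\phi\|_{H^2}.$$
Fix a cutoff $\chi$ supported in $(-3,3)^d$ and equal to 1 on the ball of radius 2. Any $\psi$ supported in that ball with $\|\psi\|_{C^7}\le C$ equals $\sum_{k\in\mathbb Z^d}\hat\psi_k\chi e^{\mathrm ik\cdot x}$, where $|\hat\psi_k|\le C(1+|k|)^{-7}$. Apply (9) to each term and sum $(1+|k|)^{-5}$. For fixed $(I,A,x_0)$ this gives
$$\Big\|\sup_\psi|Z_I\psi(A(\cdot-x_0))|\Big\|_L\le CL^4w(A).$$
Changes of $A$ by at most $1/10$ and of $x_0$ by at most $1/(10C_1n)$ can be absorbed into $\psi$, and they alter $w(A)$ by a bounded factor. So $n^C$ triples $(I,A,x_0)$ cover all bumps. ∎

The next lemma is the main step. It uses the self-concordance of log-Laplace transforms, as in [23], and a partition of unity for a slowly varying metric, as in [24, §1.4].

**Lemma 3** (Decomposition of convex functions). *Let $d\in\{2,3\}$ and $f\in\mathcal K$, and let $\varepsilon\in[1/n,1]$ be a power of 2. There is a convex 1-Lipschitz function $f_\varepsilon$ such that, on the cube,*
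$$|f-f_\varepsilon|\le C\varepsilon\log(2/\varepsilon),\qquad[f_\varepsilon]\le CL^2\varepsilon^{1-d/2}.$$

*Proof. Step 1: smoothing.* Let $U$ be the unit ball, and put
$$f^*(y)=\max_{|x|\le3}(x\cdot y-f(x)),\qquad f_\varepsilon(x)=\varepsilon\log\frac1{|U|}\int_Ue^{(x\cdot y-f^*(y))/\varepsilon}dy.$$
For $|x|\le3$ the function $x\cdot y-f^*(y)$ is concave and 6-Lipschitz in $y$, and its maximum over $U$ is $f(x)$. Restricting the integral to an $\varepsilon$-neighbourhood of a maximizer gives $0\le f-f_\varepsilon\le C\varepsilon\log(2/\varepsilon)$ on $3U$.

The $k$-th derivative of $f_\varepsilon/\varepsilon$ in direction $e$ is the $k$-th cumulant of $e\cdot Y/\varepsilon$, where $Y$ has a log-concave law on $U$. Thus $f_\varepsilon$ is 1-Lipschitz and $0\preceq D^2f_\varepsilon\preceq\varepsilon^{-1}\mathrm{Id}$. The $k$-th absolute central moment of a log-concave variable is at most $C_k$ times the $k$-th power of its standard deviation. Hence
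$$|D^k(f_\varepsilon/\varepsilon)[e,\dots,e]|\le C_k\big(D^2(f_\varepsilon/\varepsilon)[e,e]\big)^{k/2},\qquad k\ge2.\tag{10}$$
In particular $[f_1]\le C$. By telescoping, it remains to prove, for $\varepsilon\le1/2$,
$$[H]\le CL\varepsilon^{-d/2},\qquad H=(f_\varepsilon-f_{2\varepsilon})/\varepsilon.$$

*Step 2: adapted ellipsoids.* Put
$$V=\tfrac12|x|^2+f_\varepsilon+f_{2\varepsilon},\qquad A(x)=C_2\big(D^2V(x)/\varepsilon\big)^{1/2},\qquad E(x,t)=\{z:|A(x)(z-x)|\le t\}.$$
By (10), a constant multiple of $V/\varepsilon$ is self-concordant. For a self-concordant function, the Hessian norms at two points at local distance $t<1$ agree within the factor $(1-t)^{-1}$ [25, Theorem 2.1.1]. So for $C_2$ large,
$$\tfrac12|A(x)e|\le|A(z)e|\le2|A(x)e|\qquad\text{for all }z\in E(x,1),\ e\in\mathbb R^d.\tag{11}$$
Also $\mathrm{Id}\preceq A\preceq C_1n\,\mathrm{Id}$ if $C_1\ge2C_2$.

Choose a maximal family of points $x_j$ in the cube such that the sets $E(x_j,\frac1{20})$ are disjoint. By maximality and (11), the sets $E(x_j,\frac14)$ cover the cube. The sets $E(x_j,1)$ lie in $3U$ and have bounded overlap. Indeed, if $z\in E(x_j,1)$, then $E(x_j,\frac1{20})$ occupies a fixed fraction of $E(z,3)$.

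Let $\theta_j=\theta(A(x_j)(\cdot-x_j))$, where $\theta$ is a smooth cutoff equal to 1 on $\frac14U$ and supported in $\frac12U$. The functions $\chi_j=\theta_j\prod_{i<j}(1-\theta_i)$ sum to 1 on the cube.

Work in the coordinates $A(x_j)(x-x_j)\in U$. There $\chi_j$ has bounded $C^7$ norm, by (11) and bounded overlap. Also $|H|\le CL$, and the derivatives of $H$ of orders 2 to 7 are bounded, by (10), (11) and polarization. Interpolation bounds the first derivatives by $CL$. So each $\chi_jH$ is $CL$ times a bump with matrix $A(x_j)$.

*Step 3: the total weight.* Disjointness and (11) give
$$\sum_jw(A(x_j))\le C\int_{3U}w(A)\det A\,dx=C\varepsilon^{-d/2}\int_{3U}\|D^2V\|^{d/4}(\det D^2V)^{1/4}dx.$$
Since $D^2V\succeq\mathrm{Id}$, we have $1\le\|D^2V\|\le\det D^2V$. Since $(d+1)/4\le1$, the last integral is at most
$$\int_{3U}\det D^2V\,dx=|\nabla V(3U)|\le|5U|.\qquad∎$$

The last lemma is a variant of the anti-concentration argument of [26].

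**Lemma 4** (Anti-concentration). *Let $(\eta_j)$ be a countable centered Gaussian family with variances at least $\sigma^2$, and let $b_j$ be real numbers. For all $x$ and $\Delta>0$,*
$$P\big(x<\sup_j(\eta_j+b_j)\le x+\Delta\big)\le\Delta\,\sigma^{-2}E\sup_j|\eta_j|.$$

*Proof.* By Fatou's lemma we may take the family finite. Let $\sigma_j^2=\operatorname{Var}\eta_j$, $N_j=\eta_j/\sigma_j$ and $t_j=(x-b_j)/\sigma_j$. The event implies $0<\max_j(N_j-t_j)\le\Delta/\sigma$. If several $N_j$ coincide, keep one with the least $t_j$.

Let $j^*$ be the maximizing index and $\phi$ the normal density. The pair formed by $j^*$ and the maximum has density $\phi(z+t_j)\pi_j(z)$, where
$$\pi_j(z)=P(N_k-t_k\le z\ \text{for all }k\mid N_j=z+t_j).$$
Correlations are at most 1, so $\pi_j$ is nondecreasing. Since $\phi(t)\le\int_t^\infty|y|\phi(y)dy$,
$$\sum_j\phi(z+t_j)\pi_j(z)\le\sum_j\int_z^\infty|y+t_j|\,\phi(y+t_j)\pi_j(y)\,dy\le E|N_{j^*}|\le\sigma^{-1}E\max_j|\eta_j|.\qquad∎$$

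Denote by $d_K$ the Kolmogorov distance, and put
$$\beta=\min\Big(\frac12,\ \frac{\bar p}d-\frac12\Big).$$

**Theorem 2.** *Let $d<2\bar p$. For arbitrary laws $P_1,\dots,P_n$ on $\Omega$ there is a coupling such that*
$$\Big\|\max_\tau|T_\tau-M_\tau|\Big\|_L\le CL^6h^{-\beta}.\tag{12}$$
*If $M$ has a density bounded by $C_A$, then*
$$d_K(T,M)\le C\,C_AL^6h^{-\beta}+1/n.\tag{13}$$
*No assumption on the density of $M$ is needed in the following cases.*

**1) Null hypothesis.** *If $\mathcal H_0$ holds and $\Omega=\operatorname{supp}\mu$ is disconnected, then $d_K(T,M)\le C_\mu L^{13/2}h^{-\beta}$.*

**2) Alternative.** *Let $n=2h$, and let the two halves be i.i.d. from $\mu$ and $\nu$ with $W_p(\mu,\nu)>\operatorname{dist}(\operatorname{supp}\mu,\operatorname{supp}\nu)$. Then $d_K(T,M)\le C_{\mu,\nu,\Omega}L^6h^{-\beta}$.*

**Remark 1.** Section 3 shows that the exponent in (12) is optimal for every $d<2\bar p$, and that the error need not tend to zero when $d\ge2\bar p$. The exponent remains optimal for a single window under $\mathcal H_0$, except possibly when $d=3$ and $p>2$.

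**Remark 2.** Case 2 includes all distinct laws whose supports intersect. Some restriction is natural in case 1. If $p>1$ and the support is connected by rectifiable paths, then $M_\infty=0$. The bound (12) still holds there, but we do not claim that it resolves the smaller fluctuations, such as those in [5].

*Proof.* Use the coupling of Lemma 2. In (5) it suffices to consider a countable dense set of $u\in\mathcal F$.

*Dimensions two and three.* Take $\rho=h^{-1/d}$ in (2), and take a power of two $\varepsilon\in(\rho^2/2,\rho^2]$. Let $\tilde u$ be $u_\rho$ with $f,f'$ replaced by $f_\varepsilon,f'_\varepsilon$. Lemma 3 gives
$$[\tilde u]\le CL^2\rho^{\bar p-d}=CL^2h\rho^{\bar p},\qquad\|u-\tilde u\|_\infty\le\delta:=CL\rho^{\bar p}.$$
Hence $|Z_I\tilde u|\le C\Theta L^2h\rho^{\bar p}$. The non-Gaussian part of $Z_I(u-\tilde u)$ is at most $2h\delta$ in absolute value.

By (3) and Bronshtein's theorem, the class $\{u-\tilde u\}$ has entropy at most $C\eta^{-d/\bar p}+C(\rho^{\bar p-2}/\eta)^{d/2}$. Dudley's bound and Gaussian concentration give
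$$\Big\|\sup_u|G_I(u-\tilde u)|\Big\|_L\le C\sqrt h\Big(\delta^{1-\frac d{2\bar p}}+\rho^{\frac{(\bar p-2)d}4}\delta^{1-\frac d4}+\sqrt L\,\delta\Big)\le CL^{3/2}\sqrt h\,\rho^{\bar p-d/2}.$$
The right side equals $CL^{3/2}h\rho^{\bar p}$. Since $\sqrt h\,\rho^{\bar p}=h^{-\beta}$, (12) follows from (5).

*Dimension one.* Extend $u$ to a bounded Lipschitz function on the line, and let $u_j$ be its mollification at scale $2^{-j}$. On $[0,1]$ the difference $u_j-u_{j-1}$ is a combination of $C2^j$ bumps of weight 1 with coefficients at most $C2^{-j}$.

Take $\tilde u=u_j$ with $h\le2^j<2h$. Then $[\tilde u]\le CL$ and $\|u-\tilde u\|_\infty\le C/h$. The remainders are uniformly Lipschitz, so their entropy is at most $C/\eta$. The same estimates give (12) with $\beta=1/2$.

By Markov's inequality, $|T-M|\le CL^6h^{-\beta}$ outside an event of probability $e^{-L}\le1/n$. This proves (13).

*Case 1.* Split $\Omega$ into nonempty compact sets $\Omega_1,\Omega_2$ at distance $\delta_0>0$. Suppose that a maximizer in (4) has $\operatorname{osc}u<\delta_0^p$. Then $\operatorname{osc}v<\delta_0^p$ too, because $-\max u\le v\le-\min u$. In both $c$-transforms, points of the other piece therefore miss the minimum by a uniform margin.

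So $(u+t1_{\Omega_1},v-t1_{\Omega_1})$ is a conjugate pair for small $|t|$. The objective changes by $t(G_{I^-}-G_{I^+})1_{\Omega_1}$, whose coefficient is almost surely nonzero. This contradicts maximality.

Hence (4) may be restricted to the compact set of pairs with $\operatorname{osc}u\ge\delta_0^p$. On this set $\operatorname{Var}_\mu u\ge\sigma^2>0$. By (3), the expected supremum over $\tau$ and $\Phi$ of $h^{-1/2}|G_{I^-}u+G_{I^+}v|$ is at most $C\sqrt L$. Lemma 4 gives $C_A\le C\sqrt L/\sigma^2$.

*Case 2.* If $\operatorname{Var}_\mu u+\operatorname{Var}_\nu v=0$, then $u$ and $v$ are constant on the supports, so $\mu u+\nu v<W_p^p(\mu,\nu)$. By compactness there are $\sigma,\eta>0$ such that a total variance below $\sigma^2$ forces $\mu u+\nu v\le W_p^p(\mu,\nu)-\eta$.

Such a pair can maximize (4) only if the normalized Gaussian term reaches $\eta\sqrt h/2$ in absolute value somewhere on $\Phi$. This has probability $O(1/h)$. Apply Lemma 4 to the remaining pairs and use (12). ∎

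### 2.4 Higher dimensions under the null hypothesis

For $d\ge4$ the potentials are in general not a Donsker class [3]. Under $\mathcal H_0$ a Gaussian approximation nevertheless survives up to $d<2p$, provided the law is first discretized. For $d>2p$ the statistic itself diverges for the uniform law.

**Theorem 3.** *Assume $\mathcal H_0$ and $d<2p$, and put $\beta'=\min(\frac1{2d},\frac1d-\frac1{2p})$. There is a law $\bar\mu$ with at most $h$ atoms such that the maxima $\bar M_\tau$, defined by (4) with $P_i=\bar\mu$, admit a coupling with*
$$P\Big(\max_\tau|T_\tau-\bar M_\tau|>CL^5h^{-\beta'}\Big)\le1/n.$$

*Proof.* Use the dyadic cubes $Q$ of levels $j\le k$, where $h\le2^{kd}<2^dh$. Two laws $\nu,\nu'$ can be coupled by matching as much mass as possible inside each cube, from the finest level upward (compare [27]). Under this *greedy coupling*, exactly one of the two points lies in $Q$ with probability $|\nu(Q)-\nu'(Q)|$.

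This coupling gives $ET_\tau\le C\sum_j2^{j(d/2-p)}\le C$. By bounded differences, $T\le C\sqrt L$ with probability at least $1-1/(4n)$.

Let $m=\lfloor h/(C_3L)\rfloor$ with $C_3$ large. If $m=0$, a point mass $\bar\mu$ suffices. Otherwise round the numbers $m\mu(Q)$ up or down, consistently from the root downward. Place the mass of each finest cube at one of its points in $\Omega$. This gives a law $\bar\mu$ with atoms of mass at least $1/m$ and $|\mu(Q)-\bar\mu(Q)|\le1/m$.

Couple each $X_i$ greedily with $\bar X_i\sim\bar\mu$. Couple $(\bar X_i)$ with its Gaussian processes $\bar G_i$ as in (9), using the vector $(1_Q(x))_Q$ in place of $k_x$. Put $\tilde\mu_I=\bar\mu+\bar G_I/h$. Bernstein's inequality, Lemma 1 and Gaussian tails show that, with probability at least $1-3/(4n)$, every $\tilde\mu_I$ is nonnegative and
$$|\mu_I(Q)-\tilde\mu_I(Q)|\le CL^4/h\qquad\text{for all }I,Q.$$
On this event $\bar M_\tau=\sqrt h\,W_p^p(\tilde\mu_{I^-},\tilde\mu_{I^+})$.

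The greedy coupling of $\mu_I$ and $\tilde\mu_I$ moves, for each $j\le k$, mass at most $CL^42^{jd}/h$ over distance at most $C2^{-j}$. First perform the moves with $2^{jd}\le\sqrt h$. Potentials are Lipschitz, so $T_\tau$ changes by at most $CL^5h^{-1/(2d)}$.

The remaining moves have $p$-cost at most $CL^5h^{-1/2-p\beta'}$. By the triangle inequality they change the $p$-th root of the statistic by at most $CL^{5/p}h^{-\beta'}$. The statistic stays below $CL^5$ throughout, and the claim follows. ∎

## 3 Examples and lower bounds

In this section $n=2h$ and $h$ is large. A lower bound on $|ET-EM|$ bounds $E|T-M|$ from below under every coupling.

We use the following extension fact. Let $u$ and $v$ be given on finite subsets of $\Omega$, with $u(x)+v(y)\le c(x,y)$. Suppose that each point of either subset takes part in an equality. Then two successive $c$-transforms extend $(u,v)$ to a conjugate pair on $\Omega$ without changing the given values.

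### 3.1 A thin tail: the drift is necessary

Let $d=1$ and $p>1$. Take $\mu=\frac12\delta_0+\frac12\nu$, where $\nu([\frac12,\frac12+t])=e^{2-1/t}$ for $0<t\le\frac12$. The functions defining $M_\infty$ are constant on $[\frac12,1]$. So $M_\infty$ has the law of $2^{-p}|N|/\sqrt2$, with $N$ standard normal.

Put $t=1/(3\log h)$. With probability $1-O(h^{-2})$ no observation lies in $[\frac12,\frac12+t]$. In that case $T\ge(\frac12+t)^p|B-B'|/\sqrt h$, where $B,B'$ count the zeros in the two samples. The Berry–Esseen theorem gives
$$d_K(T,M_\infty)\ge c/\log h.$$
Thus no polynomial rate holds for the centered maximum, even when it is finite and non-degenerate. In particular (1) fails as stated for $p>1$.

### 3.2 Non-identically distributed data

**Proposition 1.** *For all $d\ge2$ and $p\ge1$ there are laws $P_i$ on a finite set $\Omega$ with $EM-ET\ge ch^{1/2-\bar p/d}$.*

*Proof.* Choose points $a_1,\dots,a_h\in[0,\frac14]^d$ at mutual distances at least $Kr$, where $K$ is a large constant and $r\asymp h^{-1/d}$. Let $\omega=0$ if $p\le2$, and $\omega=e_2/2$ otherwise. Let $P_j$ be uniform on $\{a_j,a_j+re_1\}$, and let $P_{h+j}$ be its translate by $\omega$.

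Put $\kappa=|\omega+re_1|^p-|\omega|^p\asymp r^{\bar p}$. Matching $X_j$ with $X_{h+j}$ gives $ET\le\sqrt h(|\omega|^p+\kappa/2)$.

Let $l$ be the differential of $|\cdot|^p$ at $\omega$, with $l=0$ if $\omega=0$. If $z$ is a nonzero difference of two points of the first $h$ supports, then
$$|\omega+z|^p\ge|\omega|^p+l(z)+\kappa.$$
This is an equality for $z=\pm re_1$. Otherwise $|z|\ge(K-1)r$, and for $p>2$ we use $|\omega+z|^p-|\omega|^p-l(z)\ge c|z|^2$.

So for any function $\varphi$ with values in $\{0,\kappa\}$, the extension fact applies to
$$u(x)=\varphi(x)-l(x),\qquad v(x+\omega)=|\omega|^p-u(x).$$
Optimizing $\varphi$ gives $\sqrt h\,M\ge h|\omega|^p+\frac\kappa2\sum_j|N_j-N_j'|$, with independent standard normals. Hence $EM\ge\sqrt h(|\omega|^p+\kappa/\sqrt\pi)$, and $1/\sqrt\pi>1/2$. ∎

### 3.3 Identically distributed data

For the uniform law on $\Omega=\{0,e_1\}$ we have $T\in h^{-1/2}\mathbb Z$ and $M=|N|/\sqrt2$. So both $E|T-M|$ and $d_K(T,M)$ are at least $ch^{-1/2}$. This settles all cases with $\beta=1/2$.

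**Proposition 2.** *Let $p\le2$ and $p<d<2p$. For every large $h$ there is a law with finite support $\Omega$ such that, under $\mathcal H_0$,*
$$|ET-EM|\ge ch^{-\beta}/\log^2h.$$

*Proof.* We compare two laws that differ by moving a small fraction $\lambda$ of the mass. The mean of $T$ grows at most linearly in $\lambda$, while that of $M$ grows like $\sqrt\lambda$.

*Step 1: the two laws.* Here $p>1$ and $d\in\{2,3\}$. Fix an integer $K\ge4$ with $(K/4)^p\ge12K+2$. Divide the cube into dyadic cubes of side $R$, with $R^{-d}\asymp h/L^4$, and put $r=R/K$.

For the cube with centre $s$, let $a_s$ be its lowest corner and $\Gamma_s$ the set of points of $r\mathbb Z^d$ on its boundary. Let $\mu$ be uniform on $\Gamma=\bigcup_s\Gamma_s$, and put $m=|\Gamma|\asymp h/L^4$.

Obtain $\mu'$ by moving a fraction $\lambda=\theta m/h$ of the mass of each $a_s$ to $s$, where $\theta$ is a small constant. Denote the corresponding statistics by $T,M$ and $T',M'$. Put
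$$\Delta=mr^p/\sqrt h\ge ch^{-\beta}L^{-2}.$$

For every $y\ne s$ in the support of $\mu'$ there is $a\in\Gamma_s$ with
$$c(s,y)\ge c(a,y)+(R/4)^p.\tag{14}$$
Indeed, take $a$ within distance $r$ of the point where the segment $[s,y]$ meets the boundary of the cube. Then $|a-y|\le|s-y|-R/4$.

*Step 2: the maximizer for $\mu$ is nearly flat.* Let $(u,v)$ attain $M$, and put $D=-(u+v)\ge0$. With independent $\mu$-bridges $G^\pm$,
$$0\le M=-\sqrt h\,\mu D+G^-u+G^+v.$$
Put $o_s=r^p+\sum_{a\in\Gamma_s}D(a)$, so that $\sum_so_s\le Cm(r^p+\mu D)$. Neighbouring points $a,b\in\Gamma_s$ satisfy $u(a)-u(b)\le r^p+D(b)\le o_s$. Hence $u$, and likewise $v$, oscillates by at most $6Ko_s$ on $\Gamma_s$.

Assign each point of $\Gamma$ to one cube containing it. Let $\mathcal E$ be the event on which $|G^\pm1_a|\le C\sqrt{L/m}$ for all $a\in\Gamma$, and $|G^\pm1_Q|\le C\sqrt{Lb^d/m}$ for all dyadic blocks $Q$ of $b^d$ cubes. For $C$ large, $P(\mathcal E^c)\le h^{-10}$. Since $\|M\|_2\le C\sqrt m$, we have $E[M1_{\mathcal E^c}]=o(\Delta)$.

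Replace $u$ by $u(a_s)$ on the points assigned to $s$, and telescope the averages over dyadic blocks. By the discrete $\ell^1$ Poincaré inequality, the average of $u(a_s)$ over a block of side $b$ differs from that over its parent $\hat Q$ by at most $Cb^{1-d}\sum_{s\in\hat Q}o_s$. As $d\ge2$, each of the $CL$ levels contributes at most $C\sqrt{L/m}\sum_so_s$ on $\mathcal E$. So does the initial replacement. Thus on $\mathcal E$,
$$|G^-u|+|G^+v|\le CL^{3/2}\sqrt m\,(r^p+\mu D)\le C\sqrt{h/L}\,(r^p+\mu D).$$
It follows that $\mu D=o(r^p)$ on $\mathcal E$, and that $EM=o(\sqrt h\,r^p)$.

Call $s$ *good* if $o_s\le2r^p$. On $\mathcal E$ at least half of the centres are good, and $\sum_so_s\le Cmr^p$.

*Step 3: the Gaussian gain.* Write $\partial_sf=f(s)-f(a_s)$. By the law of total variance, the $\mu'$-bridges can be realized as
$$G^\pm f+\sum_s\Big(\lambda\,G^\pm1_{a_s}+\sqrt{\lambda(1-\lambda)/m}\;N_s^\pm\Big)\partial_sf,$$
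with new independent standard normals $N_s^\pm$. Also $\mu'f=\mu f+(\lambda/m)\sum_s\partial_sf$.

At each good centre set
$$u(s)=-v(s)=u(a_s)+r^p\operatorname{sign}(N_s^--N_s^+).$$
For every $a\in\Gamma_s$, both $u(s)-u(a)$ and $v(s)-v(a)$ are at most $(12K+2)r^p\le(R/4)^p$. By (14) the dual constraints hold between good centres and $\Gamma$. A second application of (14) gives them between distinct good centres. Extend the pair to the other centres by the extension fact.

At every centre we have $|\partial_su|+|\partial_sv|\le Co_s$. The upper bounds follow from $u(s)+v(a_s)\le CR^p$ and its mirror image. For the lower bound, write $u(s)=c(s,y)-v(y)$. If $y\ne s$, then (14) gives $u(s)\ge\min_{\Gamma_s}u$. If $y=s$, then $u(s)=-v(s)\ge-v(a_s)-Co_s\ge u(a_s)-Co_s$. The same argument applies to $v$.

On $\mathcal E$, insert this pair into $M'$ and average over the $N_s^\pm$. The terms containing $N_s^\pm$ contribute at least $c\sqrt{\lambda/m}\,r^p$ at each good centre. At the other centres they contribute zero, because the pair does not depend on those normals. The terms with the factor $\lambda$ total at most $C\lambda\sqrt h\,r^p$ in absolute value. Since $M'\ge0$ off $\mathcal E$,
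$$EM'-EM\ge(c\sqrt\theta-C\theta-o(1))\,\Delta.$$

*Step 4: the empirical gain.* Generate the $\mu'$-samples from the $\mu$-samples by independent moves, and keep the old optimal matching. A matched pair is affected with probability at most $2\lambda$. Its cost is then at most $C(\text{old cost}+r^p)$. Therefore
$$ET'-ET\le C\lambda(ET+\sqrt h\,r^p).$$
If $ET>\sqrt h\,r^p$, then $ET-EM\ge\Delta$ and we are done. Otherwise $ET'-ET\le C\theta\Delta$. For small $\theta$ this gives $|ET-EM|+|ET'-EM'|\ge c\Delta$, so one of the two laws has the required property. ∎

### 3.4 Comparison with state-of-the-art

One may ask what recent bounds for finite maxima [13, 14] would give in a single-net argument. Grant an error $h^{-1/2}\log N$ for a maximum of $N$ sums. With $\gamma=d/\bar p$, a net of radius $\eta$ then costs $h^{-1/2}\eta^{-\gamma}+\eta^{1-\gamma/2}$. The best $\eta$ gives the exponent $(2-\gamma)/(4+2\gamma)$.

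| $(d,p)$ | Stated in [1] | Single net | Theorem 2 |
|---|---|---|---|
| $(1,1)$ | $1/13$ | $1/6$ | $1/2$ (also from [7]) |
| $(2,3/2)$ | $3/46$ | $1/10$ | $\mathbf{1/4}$ |
| $(2,2)$ | $1/13$ | $1/6$ | $\mathbf{1/2}$ |
| $(3,2)$ | $2/33$ | $1/14$ | $\mathbf{1/6}$ |

*Table 1: Exponents of $1/h$, ignoring logarithms. Each entry of the last column is optimal in (12), even under $\mathcal H_0$.*

When $d/p$ is close to 2, the exponent in (1) exceeds $\beta$. Proposition 2 shows that no coupling with (4) attains that larger exponent uniformly in the law.

## 4 Conclusion

The Wasserstein change point statistic can be coupled with a drifted Gaussian maximum at the rate $h^{-\beta}$, up to logarithms, for all independent bounded data in dimension $d<2\bar p$. The exponent and the range are optimal for this coupling.

We have not optimized the logarithms. The best exponent under $\mathcal H_0$ remains undetermined for $d=3$, $p>2$ and for $4\le d<2p$. Dependent observations and the block bootstrap of [1] are not covered.

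## References

1. N. Shvetsov, N. Buzun, D. V. Dylov. Unsupervised non-parametric change point detection in quasi-periodic signals. arXiv:2002.02717.
2. M. Sommerfeld, A. Munk. Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. B*, 2018.
3. S. Hundrieser, M. Klatt, T. Staudt, A. Munk. A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790.
4. E. del Barrio, A. González-Sanz, J.-M. Loubes, D. Rodríguez-Vítores. Distributional limit theory for optimal transport. arXiv:2505.19104.
5. S. Feng, G. Mordant. Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.
6. M. Imaizumi, H. Ota, T. Hamaguchi. Hypothesis test and confidence analysis with Wasserstein distance on general dimension. arXiv:1910.07773.
7. J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 1975.
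8. M. D. Cattaneo, R. Yu. Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.
9. M. D. Cattaneo, R. P. Masini, W. G. Underwood. Higher-order Yurinskii coupling. arXiv:2611.41795.
10. J. Beck. Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete*, 1985.
11. The positivity barrier in empirical-to-Gaussian approximation. arXiv:2612.19842.
12. V. Chernozhukov, D. Chetverikov, K. Kato. Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Process. Appl.*, 2016.
13. V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
14. The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.
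15. T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024.
16. E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
17. T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields*, 2020.
18. R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.
19. X. Fang, Z.-Y. Su, J. Wang, X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.
20. Y. Ruan. Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.
21. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
22. J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.
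23. S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
24. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
25. Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
26. V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 2015.
27. N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.
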